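# A Short Proof for PAC Top-k Identification under SST in Limited Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the selection of $k$ approximately best items out of $n$ from noisy pairwise comparisons that satisfy strong stochastic transitivity (SST). Agarwal, Khanna and Patil (2022) showed that $\tilde O(n^{4/3}+nk)$ comparisons suffice in 2 rounds, and $\tilde O(nk)$ in 3 rounds. We give a short, self-contained proof of both results. Our 2-round algorithm replaces their anchor sorting, greedy construction and four stopping cases by one set intersection followed by one random sample. The analysis uses only standard concentration bounds and one elementary lemma about SST. It covers the full range of parameters, and saves a factor of $\log n$ when the failure probability is constant.

## 1 INTRODUCTION

Selecting the best $k$ of $n$ items from pairwise comparisons is a basic task in ranking. When feedback is slow, comparisons are requested in *rounds*, and the requests in a round may depend only on the outcomes of earlier rounds. One then wants both few comparisons and few rounds.

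In the SST model, comparisons are independent, and item $i$ beats item $j$ with an unknown probability $P_{ij}=1-P_{ji}$. The items have an unknown strict order $\succ$, with $P_{ij}\ge 1/2$ whenever $i\succ j$, and

$$P_{hj}\ge\max\{P_{hi},P_{ij}\}\qquad\text{whenever } h\succ i\succ j .$$

Since $P_{ij}$ can be arbitrarily close to $1/2$, the goal is an approximate solution.

**Definition 1 (PAC top-$k$ identification).** Fix a tolerance $\epsilon>0$. A set $S\subseteq[n]$ is *closed* if $i\in S$ and $P_{ji}\ge 1/2+\epsilon$ together imply $j\in S$. A closed set of size $k$ is *$(\epsilon,k)$-optimal*. An algorithm is *$(\epsilon,\delta)$-PAC* if, on every SST instance, it outputs an $(\epsilon,k)$-optimal set with probability at least $1-\delta$.

The main result of Agarwal et al. (2022) is that this problem can be solved with $\tilde O(n^{4/3}+nk)$ comparisons in 2 rounds, and with $\tilde O(nk)$ comparisons in 3 rounds. Their proof, the only one we know of, follows a greedy procedure through several nested cases. This raises the following question.

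*Can the same guarantees be obtained without the greedy procedure and its case analysis?*

### 1.1 Summary of Key Contributions (Table 1)

Throughout, $\lambda=\lceil\ln(3/\delta)\rceil$.

**Table 1: Number of comparisons, omitting a common factor $\epsilon^{-2}$**

| Rounds | Agarwal et al. (2022) | This paper |
|---|---|---|
| 2 | $O\big((nk+n^{4/3})\log^2(n/\delta)\big)$ | $O\big((nk+\lambda n^{4/3})\log(n/\delta)\big)$ [Theorem 2] |
| 3 | $O\big(nk\log^2(n/\delta)\big)$ | $O\big((nk+\lambda n)\log(n/\delta)\big)$ [Theorem 3] |

1. **2-Round Algorithm:** Our main contribution is an algorithm with a single output rule, whose correctness follows in four short steps.
2. **3-Round Algorithm:** The same lemmas give the 3-round bound directly, without calling the 2-round algorithm.

Since $\lambda=O(\log(n/\delta))$, our bounds imply the earlier ones for all parameters. For completeness we also give a condensed proof of their $\Omega(nk)$ lower bound. We do not revisit their separate trade-off for larger numbers of rounds.

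### 1.2 Overview of Challenges and Key Ideas

**The 2-round algorithm.** The classical approach compares about $n^{1/3}$ random *anchors* with every item. This leaves about $n^{2/3}$ items undecided, and these are compared with each other in the second round. Under SST, a long stretch of the order can be nearly tied, so many more items may remain undecided.

Agarwal et al. (2022) handle this using the *winner set* of an anchor, which consists of the items that beat it by a given empirical margin. They sort the anchors by a rule combining margins with the sizes of winner sets, and accumulate winner sets greedily. They then complete the partial solution in one of four ways. The analysis of the last of these splits again, according to whether the anchor at which the procedure stopped is in its true position.

We use the first round only to discard items. Each item $x$ has three winner sets $W_1(x)\supseteq W_2(x)\supseteq W_3(x)$, for the margins $\epsilon/6$, $3\epsilon/6$ and $5\epsilon/6$. Call $x$ *heavy* if $|W_2(x)|\ge k$, and *light* otherwise. Both kinds of item are useful:

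- If $x$ is heavy, then $W_1(x)$ contains the true top $k$. Everything outside $W_1(x)$ can be discarded.
- If $x$ is light, then $W_3(x)$ lies within the true top $k-1$. So any $k$ light items yield a solution: take the union of their sets $W_3$ and pad it with the light items themselves.

We therefore *intersect* the sets $W_1(a)$ over all heavy anchors $a$. Every survivor is better than the best heavy anchor, and we never need to know which anchor that is. Since the anchors are random, only about $n^{2/3}$ heavy items can survive. Thus the survivors are either few or mostly light. In both situations we can afford a sample of them that contains $k$ light items.

**The 3-round algorithm.** A random set of about $\sqrt{nk}$ anchors contains $k$ of the top $\sqrt{nk}$ items. We compare all pairs of anchors and keep $k$ that are light relative to the anchor set. Their sets $W_3$ lie within the top $\sqrt{nk}$ items. The second round finds these sets, and the third compares all remaining pairs.

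### 1.3 Related Work

The closest work is Agarwal et al. (2022), and several of our ingredients are theirs. These are winner sets, the use of more than one margin together with SST to confine a winner set, padding a union of winner sets with anchors, and resampling from a large candidate set. We also adopt their preliminary tournament among anchors for 3 rounds, and their device of drawing all outcomes in advance. What is new here is the elimination by heavy anchors and its analysis, which remove the anchor order and the partial solution.

Selection by random sampling goes back to Floyd and Rivest (1975) and, in parallel, to Reischuk (1985). Our 3-round algorithm follows this pattern. For the fixed-error model of Feige et al. (1994), algorithms with few rounds were given by Braverman et al. (2016, 2019) and Cohen-Addad et al. (2020). For adversarial comparators, Gopi et al. (2020) and Trevisan (2023) use the idea that near-ties with the target are either few or easy to sample.

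Under SST, Falahatgar et al. (2017) treat the case $k=1$, and Ren et al. (2020) treat general $k$ assuming also a stochastic triangle inequality. Haddadan and Gao (2026) use sampling and elimination when outcomes are persistent and margins are bounded away from zero. Our proofs use none of these results.

## 2 LOWER BOUND FOR UNBOUNDED ADAPTIVITY

**Theorem 1 (Agarwal et al., 2022).** *Let $1\le k\le n/2$, $0<\epsilon\le 1/2$ and $\delta\le k/(8(n-1))$. Every $(\epsilon,\delta)$-PAC top-$k$ algorithm makes at least $nk/4$ comparisons in the worst case, however many rounds it uses.*

Appendix B proves this using their instance. It is also known that 2 rounds require $\Omega(n^{4/3})$ comparisons even without noise (Alon and Azar, 1988; see Braverman et al., 2019). Hence, for constant $\epsilon\le 1/2$ and, say, $\delta=1/(8n)$, both algorithms below are optimal up to logarithmic factors.

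## 3 CONSTANT-ROUND ALGORITHMS FOR $(\epsilon,\delta)$-PAC TOP-$k$ IDENTIFICATION

**Winner sets.** To *query* a pair $\{i,x\}$ is to compare it $m=\lceil 18\epsilon^{-2}\ln(3n^2/\delta)\rceil$ times. Let $\hat P_{ix}$ be the fraction of these comparisons won by $i$, and set $\hat P_{xx}=P_{xx}=1/2$. A repeated query reuses the earlier outcomes. For $r\in\{1,2,3\}$, an item $x$ and a set of items $C$, define

$$W_r(x)=\Big\{i\in[n]:\ \hat P_{ix}\ge \tfrac12+(2r-1)\tfrac{\epsilon}{6}\Big\},\qquad W_r(C)=\bigcup_{c\in C}W_r(c).$$

An item $x$ is *heavy* if $|W_2(x)|\ge k$, and *light* otherwise.

**Sampling.** $\mathrm{Sample}(Y,\ell,t)$ returns a uniformly random subset of $Y$ of size

$$\min\big\{|Y|,\ \lceil 8(t+\lambda)|Y|/\ell\rceil\big\}.$$

This size is chosen so that the sample is likely to contain $t$ out of any $\ell$ specified items (Lemma 1).

If a step of either algorithm cannot be carried out, the algorithm stops and outputs an arbitrary set of $k$ items.

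### 3.1 A 2-Round Algorithm

**Theorem 2.** *For all $1\le k\le n/2$ and $\epsilon,\delta\in(0,1]$, Algorithm 1 is $(\epsilon,\delta)$-PAC under SST. It always uses at most 2 rounds and $O\big(\epsilon^{-2}(nk+\lambda n^{4/3})\log(n/\delta)\big)$ comparisons.*

The proof is in Appendix C.

> **Algorithm 1: PAC top-$k$ in 2 rounds**
>
> 1. Let $g=\lceil n^{2/3}\rceil$ and $A=\mathrm{Sample}([n],g,1)$.
> 2. **Round 1:** Query all pairs in $A\times[n]$. Let $X$ be the intersection of the sets $W_1(a)$ over all heavy $a\in A$. An empty intersection is $[n]$.
> 3. Let $\ell=\max\{k,|X|-g\}$ and $R=\mathrm{Sample}(X,\ell,k)$.
> 4. **Round 2:** Query all pairs in $R\times X$. Choose a set $C$ of $k$ items $c\in R$ with $|W_2(c)\cap X|<k$.
> 5. **Output:** $W_3(C)\cap X$, padded to size exactly $k$ with items of $C$.

### 3.2 A 3-Round Algorithm

**Theorem 3.** *For all $1\le k\le n/2$ and $\epsilon,\delta\in(0,1]$, Algorithm 2 is $(\epsilon,\delta)$-PAC under SST. It always uses at most 3 rounds and $O\big(\epsilon^{-2}(nk+\lambda n)\log(n/\delta)\big)$ comparisons.*

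The proof is in Appendix D.

> **Algorithm 2: PAC top-$k$ in 3 rounds**
>
> 1. Let $q=\min\{n,\lceil\sqrt{n(k+\lambda)}\,\rceil\}$ and $A=\mathrm{Sample}([n],q,k)$.
> 2. **Round 1:** Query all pairs in $A$. Choose a set $C$ of $k$ items $c\in A$ with $|W_2(c)\cap A|<k$.
> 3. **Round 2:** Query all pairs in $C\times[n]$, and let $X=C\cup W_3(C)$. If $|X|>2q$, stop and output any $k$ items.
> 4. **Round 3:** Query all pairs in $X$. List $X$ so that each $x$ comes after all items of $W_3(x)\cap X$.
> 5. **Output:** the first $k$ items of the list.

## 4 CONCLUSION

The 2-round and 3-round bounds for PAC top-$k$ identification both follow from one property of SST: if an item clears an empirical margin against $x$, then every better item clears the next smaller margin. The remaining factor of $\log n$ in our bounds comes only from estimating all pairs accurately at once. It would be interesting to know when this factor can be removed without more rounds.

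---

# Supplementary Material

## A Concentration Inequalities

We use two standard inequalities. See Hoeffding (1963), whose Section 6 covers sampling without replacement.

**Hoeffding's inequality.** The average of $m$ independent Bernoulli variables differs from its mean by at least $\eta$ with probability at most $2e^{-2m\eta^2}$.

**Chernoff bound.** Let $G\subseteq Y$, and let $Z$ count the items of $G$ in a uniformly random subset of $Y$ of a given size. If $\mu=\mathbb E Z$, then $\Pr(Z\le\mu/2)\le e^{-\mu/8}$.

**Lemma 1.** *Fix $G\subseteq Y$ with $|G|\ge\ell\ge t\ge1$. With probability at least $1-\delta/3$, $\mathrm{Sample}(Y,\ell,t)$ contains at least $t$ items of $G$.*

*Proof.* This is certain if the sample is all of $Y$. Otherwise $\mu\ge8(t+\lambda)$, so $\Pr(Z<t)\le e^{-\mu/8}\le e^{-\lambda}\le\delta/3$. □

## B Proof of Theorem 1

Suppose an algorithm always makes at most $nk/4$ comparisons. Run it on the instance in which every $P_{ij}=1/2$, and let $S$ be the set of $k$ items it outputs. Call an ordered pair $(u,v)$ *missed* if $u\notin S$, $v\in S$, and $u$ was never compared with $v$. Every run misses at least $k(n-k)-nk/4\ge nk/4$ of the $n(n-1)$ ordered pairs. So some fixed pair $(u,v)$ is missed with probability at least $k/(4(n-1))>\delta$.

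Now change $P_{uv}$ to $1/2+\epsilon$. The new instance satisfies SST with $u$ first and $v$ last. Runs that never compare $u$ with $v$ have the same probabilities as before. Hence $(u,v)$ is still missed with probability greater than $\delta$, and whenever it is missed, $S$ is not closed. □

## C Proof of Theorem 2

For the analysis, name the items $1,\dots,n$ from best to worst, so that $[k]$ is the true top $k$. SST then gives

$$P_{hj}\ge\max\{P_{hi},P_{ij}\}\qquad\text{for all } h\le i\le j. \tag{1}$$

Draw the $m$ outcomes of every pair in advance, independently of the algorithm's random choices. A query simply reveals them. This table of outcomes determines all winner sets, and therefore which items are heavy, whether or not the algorithm queries them. Define the event

$$\mathcal E:\qquad |\hat P_{ij}-P_{ij}|<\epsilon/6\quad\text{for all } i,j .$$

By Hoeffding's inequality and a union bound, $\mathcal E$ fails with probability at most $n^2e^{-m\epsilon^2/18}\le\delta/3$. From now on, fix a table satisfying $\mathcal E$. The only remaining randomness is in the calls to Sample.

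**Lemma 2.** *The following hold for all items $i,x$ and every set of items $C$.*

*(a) If $i\in W_r(x)$ for some $r$, then $i<x$. If $P_{ix}\ge1/2+\epsilon$, then $i\in W_3(x)$.*

*(b) For $r\in\{1,2\}$, if $i\in W_{r+1}(x)$, then $[i]\subseteq W_r(x)$.*

*(c) Every set $S$ with $W_3(C)\subseteq S\subseteq W_3(C)\cup C$ is closed.*

*Proof.* (a) By $\mathcal E$, the first hypothesis gives $P_{ix}>1/2$, and the second gives $\hat P_{ix}>1/2+5\epsilon/6$.

(b) Let $h\le i$. Since $i<x$, (1) gives $P_{hx}\ge P_{ix}$. By $\mathcal E$, it follows that $\hat P_{hx}>\hat P_{ix}-2\epsilon/6$, so $h\in W_r(x)$.

(c) Let $i\in S$ and $P_{ji}\ge1/2+\epsilon$, so that $j<i$. For some $c\in C$ we have $i=c$ or $i\in W_3(c)$, and hence $i\le c$. By (1), $P_{jc}\ge P_{ji}\ge1/2+\epsilon$. By (a), $j\in W_3(c)\subseteq S$. □

*Proof of Theorem 2.*

**Correctness.**

*Step 1: $[k]\subseteq X$.* If $a$ is heavy, then $W_2(a)$ has at least $k$ items, so it contains some $i\ge k$. By Lemma 2(b), $[k]\subseteq W_1(a)$.

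*Step 2: With probability at least $1-\delta/3$, $X$ contains at most $g$ heavy items.* We may assume that there are more than $g$ heavy items in all. Let $G$ consist of the $g$ best of them. By Lemma 1, $A$ contains some $a\in G$ with the stated probability. Then $X\subseteq W_1(a)\subseteq[a-1]$, so every heavy item of $X$ belongs to $G$.

*Step 3: Given any such $X$, the set $C$ exists with probability at least $1-\delta/3$.* The items of $[k]$ are light by Lemma 2(a). So by Steps 1 and 2, $X$ contains at least $\max\{k,|X|-g\}=\ell$ light items. By Lemma 1, $R$ contains $k$ of them with the stated probability, and each of these is eligible for $C$.

*Step 4: Every eligible choice of $C$ gives a correct output.* Let $c\in C$. If $W_3(c)$ contained some $i\ge k$, then Lemma 2(b) and Step 1 would give $[k]\subseteq W_2(c)\cap X$, contrary to the choice of $c$. Therefore

$$W_3(C)\subseteq[k-1]\subseteq X .$$

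So $W_3(C)\cap X=W_3(C)$ has fewer than $k$ items. Since $|C|=k$, it can be padded from $C$ to size exactly $k$. The result is closed by Lemma 2(c).

The event $\mathcal E$, Step 2 and Step 3 each fail with probability at most $\delta/3$. Hence the algorithm is $(\epsilon,\delta)$-PAC.

**Rounds and Query Complexity.** Round 1 reveals $W_r(a)$ for every $a\in A$, and Round 2 reveals $W_r(c)\cap X$ for every $c\in R$. The algorithm uses no other information.

The following counts hold whether or not $\mathcal E$ occurs. Round 1 queries at most $n|A|=O(\lambda n^{4/3})$ pairs. Round 2 queries at most $|R|\,|X|$ pairs. If $|X|\le2g$, this is at most $4g^2=O(n^{4/3})$. Otherwise $\ell>|X|/2$, so $|R|\le16(k+\lambda)$ and $|R|\,|X|\le16n(k+\lambda)$. In total there are $O(nk+\lambda n^{4/3})$ queries, each costing $m=O(\epsilon^{-2}\log(n/\delta))$ comparisons. □

## D Proof of Theorem 3

**Correctness.** Name the items and fix a table satisfying $\mathcal E$ as in Appendix C. Since $k\le q\le n$, Lemma 1 gives $|A\cap[q]|\ge k$ with probability at least $1-\delta/3$. Assume that this holds.

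The set $C$ exists, because the $k$ best items of $A$ are eligible by Lemma 2(a). Take any eligible $C$ and any $c\in C$. If $W_3(c)$ contained some $i\ge q$, then Lemma 2(b) would give $[q]\subseteq W_2(c)$. This would imply $|W_2(c)\cap A|\ge k$, contrary to the choice of $c$. Thus $W_3(C)\subseteq[q-1]$, and $k\le|X|<k+q\le2q$.

The list in Round 3 exists, because the true order is such a list by Lemma 2(a). Suppose that $i$ is output and $P_{ji}\ge1/2+\epsilon$. Then $j\in X$, since $X$ is closed by Lemma 2(c), and $j\in W_3(i)$ by Lemma 2(a). So $j$ precedes $i$ in the list and is also output. The output is therefore $(\epsilon,k)$-optimal, and the total failure probability is at most $2\delta/3$.

**Rounds and Query Complexity.** We always have $|A|\le8q$. This is clear if $q=n$, and otherwise follows from $q^2\ge n(k+\lambda)$. The three rounds therefore query at most $64q^2+nk+4q^2=O(nk+\lambda n)$ pairs, each costing $m$ comparisons. □
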